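\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\kl}{\operatorname{kl}}

\title{Epistemic Filtering and the Price of Calibration:\\ An Oracle Jury Theorem for Confidence-Gated Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ heterogeneous agents who estimate their own competence in $n$ calibration rounds and join a final majority vote only if they are confident enough. Karge bounded the failure probability of such a group by an exponential whose exponent never exceeds $N/(2n)$. We show that order $N/n$ is instead all that has to be \emph{lost}. If competences are bounded away from one, a common confidence gate attains the error exponent of the best sub-jury, chosen with full knowledge of all competences, up to $O(N/n)$. No separation or smoothness of the competences is assumed, and the gate can be computed from the calibration scores alone. For unknown competences at most $1-\eta$, the minimax loss per agent over all participation rules is $\Theta(\log(1+1/(n\eta)))$. For sampled electorates, we improve the best known gap to the oracle exponent from $O(n^{-1/2})$ to the optimal $O(n^{-1})$. The upper bounds also apply to collective hallucination.
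\end{abstract}

\section{Introduction}

Many systems in \emph{Artificial Intelligence} reach a decision by pooling the answers of unreliable components, such as classifiers, crowd workers or language models. \emph{Epistemic social choice} treats these components as voters and asks how likely their vote is to reveal the truth. When the voters differ in quality, the answer depends on who takes part, and this must usually be decided from a limited track record.

\paragraph{The Condorcet Jury Theorem.}
For independent voters who share a competence above $1/2$, the \emph{Condorcet Jury Theorem} (CJT) \cite{Condorcet} says that the failure probability of the majority tends to zero as the group grows. The decay is exponential, so we compare guarantees through their \emph{exponents}. A guarantee has exponent $R$ if it promises success with probability at least $1-e^{-R}$.

\subsection{The Voting Framework: Filtering against an Oracle}

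We work in the model of \emph{epistemic filtering} introduced by Karge \cite{Karge1}. Agent $i$ has a fixed unknown competence $p_i$. It receives feedback on $n=T-1$ tasks, and it votes on task $T$ only if its posterior confidence passes a gate. Let $q_i$ be the probability that it votes, and let $\mu=\sum_i(2p_i-1)q_i$. For $\mu>0$, the main theorem of \cite{Karge1} gives the exponent
\begin{equation}\label{eq:azuma}
R_{\mathrm{Az}}=\frac{\mu^2}{2\sum_{i=1}^N\big(n(2p_i-1)^2+4\big)}.
\end{equation}
By Cauchy--Schwarz, $R_{\mathrm{Az}}\le N/(2n)$ for every choice of gates, so this guarantee vanishes as the agents learn more.

We ask for the best guarantee that filtering can provide. Our benchmark is an \emph{oracle} that knows every $p_i$ and appoints the best sub-jury. The \emph{price of calibration} is the amount by which the exponent of the gated vote falls short of the oracle's.

\begin{example}\label{ex:pool}
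In the heterogeneous pool of \cite{Karge1}, half of the agents have competence $0.35$ and half have competence $0.75$. Take $T=20$, uniform priors, and both gate parameters equal to $1/2$. Then $R_{\mathrm{Az}}\approx0.0038N$. The oracle appoints the better half and has exponent about $0.072N$.
\end{example}

\subsection{Related Work}

\paragraph{Jury Theorems with Selective Participation.}
Owen et al.\ \cite{Owen} extend the CJT to heterogeneous voters. Gao et al.\ \cite{Gao} determine the exact exponent of a fixed majority, and Revel et al.\ \cite{Revel} study the size of the best sub-jury when the most competent voters can be identified.

The closest work is the revised version \cite{Karge2} of \cite{Karge1}. It replaces \eqref{eq:azuma} by the Hoeffding exponent $\mu^2/(2N)$. For competences sampled from a population, it finds the exact exponent of a common gate and shows that optimal participation is a threshold rule, an observation on which we build. Its Theorem~5 shows that, for competences bounded away from one, the best gate loses $O(n^{-1/2})$ per agent against the oracle. It obtains an exponential rate under the further assumption that no competence lies near the optimal threshold. The choice of gate requires knowledge of the population. We improve the general rate to the optimal order, prove it for every fixed finite electorate, and show how to do without that knowledge.

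\paragraph{Estimated Competences and Margin Conditions.}
Optimal weights \cite{NP} and their estimation \cite{BK} concern a richer class of rules than ours, in which all votes count equally. Li and Liu \cite{LL} select workers for a weighted vote by maximizing an estimated error exponent. Our self-tuned gate follows the same principle.

In classification, plug-in rules converge quickly under a \emph{margin condition}, which says that little mass lies near the decision threshold \cite{MT,AT}. There the condition is an assumption. We show that at an optimal participation threshold it holds for every electorate. The proof quantifies the familiar fact that a semiconvex function has no kink at an interior maximum.

\paragraph{Contributions.}
We prove:
(1) a non-asymptotic bound for confidence gates that is always stronger than \eqref{eq:azuma}, and is within $O(N/n)$ of the oracle for well-placed gates (Theorem~\ref{thm:main});
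(2) an oracle bound, valid for every electorate, for a gate with no free parameters (Theorem~\ref{thm:self});
(3) a matching lower bound for all participation rules (Theorem~\ref{thm:lower});
(4) the optimal rate $1/n$ in the sampled model of \cite{Karge2} (Theorem~\ref{thm:sampled}).

\subsection{Motivational Scenario}

Kalai et al.\ \cite{Kalai} trace many hallucinations of language models to evaluations that favor guessing over abstaining. Following \cite{Karge1}, suppose a panel of models is tested on $n$ labeled statements and then votes on a new one. Its operator needs to know how many labels to buy and where to set the pass mark. For independent models with competences bounded away from one, our results show that $O(1/\varepsilon)$ labels bring the exponent per model within $\varepsilon$ of the oracle's. The rate in \cite{Karge2} gives $O(1/\varepsilon^2)$. For a large panel, the pass mark can be read off the test scores.

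\section{Preliminaries}

\paragraph{The Formal Voting Framework.}
There are $N$ agents with competences $p_i\in(0,1)$, and $T=n+1\ge2$ binary tasks. Whatever the ground truths, agent $i$ answers each task correctly with probability $p_i$, independently across agents and tasks. Let $K_i\sim\mathrm{Bin}(n,p_i)$ be its score on the first $n$ tasks. Let $W_i=1$ if its last answer is correct and $W_i=-1$ otherwise.

A \emph{participation rule} is any map, possibly randomized, from the calibration records of all agents to a set $J$ of voters. The final margin is $S=\sum_{i\in J}W_i$. The vote succeeds if $S>0$, so ties count as failures. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

\paragraph{Confidence Gates.}
Agent $i$ starts from a prior $\mathrm{Beta}(\alpha_i,\beta_i)$ and ends with the belief $\Psi_i\sim\mathrm{Beta}(\alpha_i+K_i,\beta_i+n-K_i)$. Under a \emph{confidence gate}, it votes if and only if
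\[
\PP(\Psi_i>p_{\mathrm{critical},i}\mid K_i)>\tau_{\mathrm{abstain},i},
\]
where both parameters lie in $(0,1)$. The left side increases strictly with $K_i$. Every gate is therefore a cutoff $K_i\ge k_i$, and every cutoff arises from a suitable $\tau_{\mathrm{abstain},i}$ \cite{Karge1,Karge2}.

\paragraph{The Value of a Vote.}
Let $\sigma(x)=e^x/(1+e^x)$. We describe a competence $p=\sigma(L)$ by its log-odds $L$, and write $L_i$ for the log-odds of $p_i$. For $\lambda\ge0$, define
\[
\psi(\lambda,L)=-\log\big(pe^{-\lambda}+(1-p)e^{\lambda}\big)
=\log\cosh\tfrac L2-\log\cosh\big(\lambda-\tfrac L2\big),
\]
and put $\psi_+=\max(\psi,0)$. Thus $\EE e^{-\lambda W_i}=e^{-\psi(\lambda,L_i)}$. Throughout, $s=\tanh(\lambda/2)$.

\begin{lemma}\label{lem:psi}
(i) We have $0\le\partial_L\psi\le s$ and $|\partial_L^2\psi|\le1/4$. Moreover, $(L-\lambda)\psi(\lambda,L)\ge0$ and $|\psi(\lambda,L)|\le s|L-\lambda|$.

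(ii) We have $\partial_\lambda\psi=\tanh(L/2-\lambda)$. Hence $|\partial_\lambda\psi|\le1$, $-1\le\partial_\lambda^2\psi\le0$ and $|\psi|\le\lambda$.
\end{lemma}

\noindent\textbf{Proof.}
Differentiation gives the formula in (ii), together with
\[
\partial_L\psi=\tfrac12\tanh\tfrac L2+\tfrac12\tanh\big(\lambda-\tfrac L2\big)=\frac{\sinh\lambda}{\cosh\lambda+\cosh(L-\lambda)}.
\]
The remaining claims follow from $\psi(\lambda,\lambda)=\psi(0,L)=0$. \qed

\section{Probabilistic Modeling of the Oracle and of Borderline Agents}

We first identify the oracle's exponent. We then show that few agents can lie close to its threshold.

\paragraph{The Oracle Exponent.}
For a set $J$ of agents, define
\[
\Phi_J=\max_{\lambda\ge0}\sum_{i\in J}\psi(\lambda,L_i),\qquad
\Phi(\lambda)=\sum_{i=1}^N\psi_+(\lambda,L_i),\qquad
\Phi^*=\max_J\Phi_J=\max_{\lambda\ge0}\Phi(\lambda).
\]
Let $\lambda_*$ be the smallest maximizer of $\Phi$. The oracle admits the agents whose competence exceeds $\theta_*=\sigma(\lambda_*)$. We write $\Delta(\lambda)=\Phi^*-\Phi(\lambda)$. If all $p_i\le1-\eta$, then Lemma~\ref{lem:psi}(ii) gives
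\begin{equation}\label{eq:range}
\lambda_*\le\tfrac12\log(1/\eta),\qquad \theta_*(1-\theta_*)\ge\sqrt\eta/4 .
\end{equation}
The following is a finite-sample form of the known exponent of a fixed majority \cite{Gao}. It is proved in Appendix~\ref{app:oracle}.

\begin{proposition}\label{prop:oracle}
Suppose all $p_i\le1-\eta$, where $0<\eta\le1/2$. For every fixed set $J$,
\[
\frac{\eta^2}{N+1}\,e^{-\Phi_J}\le\PP\Big(\sum_{i\in J}W_i\le0\Big)\le e^{-\Phi_J}.
\]
\end{proposition}

The final answers are independent of the calibration records. Hence every participation rule, even one tailored to the true competences, fails with probability at least $\eta^2e^{-\Phi^*}/(N+1)$.

\paragraph{Borderline Agents.}
Calibration cannot reliably sort agents within about $n^{-1/2}$ of the threshold, and each wrong decision about such an agent costs about $n^{-1/2}$. If a constant fraction of the agents were borderline, the total loss could be of order $N/\sqrt n$. At an optimal threshold this cannot happen, because the oracle would then gain by moving the threshold to one side of these agents.

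\begin{lemma}[Automatic Margin]\label{lem:margin}
Let $\lambda\ge0$, and let $I$ be a set of agents containing all those with $L_i>\lambda$. For every $H>0$,
\[
s\sum_{i\in I}e^{-|L_i-\lambda|/H}\le2|I|H+\frac{2\Delta(\lambda)}H .
\]
\end{lemma}

\noindent\textbf{Proof.}
Put $d=L-\lambda$. We claim that for $0<y\le\lambda$,
\begin{equation}\label{eq:tent}
\psi_+(\lambda+y,L)+\psi_+(\lambda-y,L)-2\psi_+(\lambda,L)\ge s\,(y-|d|)_+-y^2 .
\end{equation}
If $d\le-y$, the left side is nonnegative. If $d\ge y$, it is at least the corresponding second difference of $\psi$, hence at least $-y^2$. If $|d|<y$, we drop the first term and use Taylor's formula:
\begin{align*}
\psi(\lambda-y,L)-2\psi_+(\lambda,L)
&\ge-|\psi(\lambda,L)|+y\tanh\tfrac{\lambda-d}2-\tfrac{y^2}2\\
&\ge-s|d|+y\big(s-\tfrac y2\big)-\tfrac{y^2}2 .
\end{align*}
This proves \eqref{eq:tent}. Now $\sum_{i\in I}\psi_+(\lambda\pm y,L_i)\le\Phi^*$ and $\sum_{i\in I}\psi_+(\lambda,L_i)=\Phi(\lambda)$. Summing \eqref{eq:tent} therefore gives
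\[
s\sum_{i\in I}(y-|L_i-\lambda|)_+\le|I|y^2+2\Delta(\lambda).
\]
This also holds for $y>\lambda$, because then $s\le y$. Integrate it against $H^{-2}e^{-y/H}\,dy$ on $(0,\infty)$, using $\int_0^\infty(y-x)_+H^{-2}e^{-y/H}dy=e^{-x/H}$ for $x\ge0$. \qed

\section{Derivation of Optimal Final Vote Accuracy Guarantees}

\subsection{Gates Fixed in Advance}

We say that a gate is \emph{$r$-close to $\theta$}, for $r\ge0$, if it is open whenever $K>n\theta+r$ and closed whenever $K<n\theta-r$. An agent with log-odds $L$ who votes with probability $q$ contributes the factor
\[
M(\lambda)=1-q+qe^{-\psi(\lambda,L)}
\]
to $\EE e^{-\lambda S}$. The next lemma compares this with the oracle's factor $e^{-\psi_+(\lambda,L)}$.

\begin{lemma}\label{lem:gate}
Let $\lambda\ge0$, $\theta=\sigma(\lambda)$ and $\nu=n\theta(1-\theta)$. Suppose the gate is $r$-close to $\theta$ and $h:=\nu^{-1/2}+3r/\nu\le1/4$. Then, with $H=8h/3$,
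\[
M(\lambda)\le e^{-\psi_+(\lambda,L)}\big(1+sHe^{-|L-\lambda|/H}\big).
\]
\end{lemma}

\noindent\textbf{Proof Sketch.}
The gate puts the agent on the wrong side of $\theta$ with probability at most $e^{1-|L-\lambda|/h}$. This mistake costs at most $s|L-\lambda|$ in the exponent. The full proof is in Appendix~\ref{app:gate}.

\begin{theorem}[Oracle Jury Theorem]\label{thm:main}
Consider $N$ agents with arbitrary competences and arbitrary individual confidence gates. The majority vote succeeds with probability at least $1-e^{-R}$, where $R=\sup_{\lambda\ge0}\sum_i-\log M_i(\lambda)$ has the following properties.
\begin{enumerate}
\item[(a)] If $\mu>0$, then
\[
R\ge\frac{\mu^2}{2\sum_iq_i}\ge\Big(4+\frac nN\sum_i(2p_i-1)^2\Big)R_{\mathrm{Az}}.
\]
\item[(b)] Let $\lambda\ge0$, $\theta=\sigma(\lambda)$ and $\nu=n\theta(1-\theta)$. If all gates are $r$-close to $\theta$ and $h=\nu^{-1/2}+3r/\nu\le1/4$, then
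\[
R\ge\Phi^*-3\Delta(\lambda)-15Nh^2 .
\]
\end{enumerate}
In particular, if $n\theta_*(1-\theta_*)\ge16$, the common gate $K_i\ge n\theta_*$ satisfies
\begin{equation}\label{eq:main}
\PP(S>0)\ge1-\exp\Big(-\Phi^*+\frac{15N}{n\,\theta_*(1-\theta_*)}\Big).
\end{equation}
\end{theorem}

Part (a) is a routine use of Chernoff's method \cite{Chernoff}, recorded for comparison with \cite{Karge1,Karge2}. The new content is part (b).

\medskip\noindent\textbf{Proof.}
Independence and Markov's inequality give $\PP(S\le0)\le\prod_iM_i(\lambda)$ for every $\lambda\ge0$.

For (a), put $a=\sum_ip_iq_i$ and $b=\sum_i(1-p_i)q_i$, so that $a-b=\mu$ and $b>0$. Take $e^{2\lambda}=a/b$ and use $-\log M\ge1-M$. This gives
\[
R\ge a(1-e^{-\lambda})+b(1-e^{\lambda})=(\sqrt a-\sqrt b)^2\ge\frac{\mu^2}{2(a+b)}.
\]
The second inequality in (a) follows from $a+b=\sum_iq_i\le N$.

For (b), apply Lemma~\ref{lem:gate} and then Lemma~\ref{lem:margin}:
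\[
R\ge\Phi(\lambda)-Hs\sum_ie^{-|L_i-\lambda|/H}\ge\Phi(\lambda)-2NH^2-2\Delta(\lambda).
\]
Here $2H^2=128h^2/9\le15h^2$. The case $\lambda=\lambda_*$, $r=0$ is \eqref{eq:main}. \qed

\medskip
In terms of the parameters of \cite{Karge1}, only the critical competence needs to be well placed.

\begin{corollary}\label{cor:beta}
Suppose that, for all $i$, we have $p_i\le1-\eta$, $\alpha_i+\beta_i\le\kappa$, $\tau_{\mathrm{abstain},i}\in[\tau,1-\tau]$ and $|p_{\mathrm{critical},i}-\theta_*|\le w$, where $\eta,\tau>0$. Then, with a constant depending only on $\eta,\kappa,\tau$,
\[
R\ge\Phi^*-C_{\eta,\kappa,\tau}\,N\big(w^2+1/n\big).
\]
\end{corollary}

\noindent\textbf{Proof.}
The posterior mean is within $\kappa/n$ of $K_i/n$, and the posterior variance is below $1/(4n)$. By Chebyshev's inequality, each gate is $r$-close to $\theta_*$ with $r=nw+\kappa+\sqrt{n/(4\tau)}$. By \eqref{eq:range}, $h^2\le C_{\eta,\kappa,\tau}(w^2+1/n)$. If $h\le1/4$, apply Theorem~\ref{thm:main}(b). Otherwise $R\ge0\ge\Phi^*-N\lambda_*\ge\Phi^*-16\lambda_*Nh^2$, and \eqref{eq:range} bounds $\lambda_*$. \qed

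\subsection{A Self-Tuned Gate}

The level $\theta_*$ depends on the unknown competences. To avoid it, we make one change to the protocol: the common abstention threshold is announced after calibration, as a function of the anonymous histogram of scores.

\begin{definition}[Self-Tuned Gate]
Let $\ell_k=\log\frac{k+1}{n-k+1}$ and $\mathcal G=\{\ell_k:n/2\le k\le n\}$. Put $\hat L_i=\ell_{K_i}$, the log-odds of the posterior mean under a uniform prior. Let $\hat\lambda$ maximize $\hat\Phi(\lambda)=\sum_i\psi_+(\lambda,\hat L_i)$ over $\mathcal G$, with ties broken in any fixed way. Agent $i$ votes if and only if $\hat L_i\ge\hat\lambda$.
\end{definition}

\begin{theorem}\label{thm:self}
There is an absolute constant $C$ such that, for all $N$, $n$ and competences, the self-tuned gate satisfies
\[
\PP(S>0)\ge1-T\exp\Big(-\Phi^*+C\sum_{i=1}^N\log\Big(1+\frac1{n(1-p_i)}\Big)\Big).
\]
\end{theorem}

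\noindent\textbf{Proof Sketch.}
We proceed in four steps.
(i) Some $\lambda_0\in\mathcal G$ is nearly optimal.
(ii) For each $\lambda\in\mathcal G$, one product of exponential moments bounds the probability that $\lambda$ is chosen and the vote fails. Its main term is $\Delta(\lambda)$ better than we need.
(iii) Estimation errors affect this product only to second order, except at borderline agents.
(iv) By Lemma~\ref{lem:margin}, the spare term $\Delta(\lambda)$ pays for the borderline agents, up to second order.
The full proof is in Appendix~\ref{app:self}.

\medskip
The probability in Theorem~\ref{thm:self} includes the randomness of calibration, and the same scores serve both to choose the gate and to apply it. If $n>N$, one may use only the first $N$ rounds, so the prefactor need not exceed $N+1$.

As in \cite{Karge1}, a \emph{collective hallucination} is a strict majority in favor of an invalid item.

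\begin{corollary}[Collective Hallucination Bound]
Given that the final item is invalid, the probability of a collective hallucination is at most the failure bound of Theorem~\ref{thm:main} for fixed gates, and that of Theorem~\ref{thm:self} for the self-tuned gate.
\end{corollary}

\noindent\textbf{Proof.} The event is $\{S<0\}$, and the law of $S$ does not depend on the ground truth. \qed

\medskip
The classical limit statement holds for every horizon, however short.

\begin{corollary}[Convergence]\label{cor:cjt}
Suppose the mean competence satisfies $\bar p\ge1/2+\delta$ with $\delta>0$. A common gate that an agent of competence $p$ passes with probability $q(p)$ has $R\ge2Nq(1/2)\delta^2$. The self-tuned gate fails with probability at most $T\exp(-2^{1-n}N\delta^2)$.
\end{corollary}

\noindent\textbf{Proof.}
Take $e^{2\lambda}=\bar p/(1-\bar p)$ and $\theta=\sigma(\lambda)$. Since $q$ is nondecreasing,
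\[
1-M_i(\lambda)=2\sinh(\lambda)\,q(p_i)(p_i-\theta)\ge2\sinh(\lambda)\,q(\theta)(p_i-\theta).
\]
Summing gives $R\ge Nq(\theta)\big(1-2\sqrt{\bar p(1-\bar p)}\big)\ge2Nq(1/2)\delta^2$. The self-tuned gate uses one of at most $T$ cutoffs, each with $q(1/2)\ge2^{-n}$. A union bound finishes the proof. \qed

\medskip
Theorem~1 of \cite{Karge2} has $q(1/2)^2$ in place of $q(1/2)$. The convergence statement in \cite{Karge1} allows different gates for different agents, but it fails in that generality. For $n=1$, let half of the agents have competence $0.7$ and vote only after a success, and let the rest have competence $0.35$ and always vote. Then $\bar p=0.525$ but $\mu=-0.01N$.

\subsection{Optimality of the Guarantees}

\begin{theorem}\label{thm:lower}
Let $n\ge1$ and $0<\eta\le1/4$, and let $N$ be even. For every participation rule there are competences $p_i\in(1/2,1-\eta]$ such that
\[
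\PP(S\le0)\ge\frac{\eta^2}{4(N+1)}\exp\Big(-\Phi^*+\frac N{20000}\log\Big(1+\frac1{n\eta}\Big)\Big).
\]
\end{theorem}

\noindent\textbf{Proof Sketch.}
Take a strong and a weak group such that the oracle is indifferent about admitting the weak one. Then perturb the strong group upward or downward. Every sub-jury loses an amount linear in the perturbation in one of the two electorates. The divergence between their calibration records is only quadratic. The full proof is in Appendix~\ref{app:lower}.

\medskip
Theorems~\ref{thm:self} and~\ref{thm:lower} determine the price of calibration up to absolute constants, for all $n\ge1$ and $\eta\le1/4$:
\begin{equation}\label{eq:price}
\limsup_{N\to\infty}\ \inf_{\text{rules}}\ \sup_{p_1,\dots,p_N\le1-\eta}\frac{\Phi^*+\log\PP(S\le0)}N=\Theta\Big(\log\Big(1+\frac1{n\eta}\Big)\Big).
\end{equation}
For large $n$ the price has order $1/(n\eta)$. By \eqref{eq:range} and \eqref{eq:main}, knowing the single number $\theta_*$ reduces it to at most $60/(n\sqrt\eta)$.

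\paragraph{Sampled Electorates.}
In \cite{Karge2}, the competences are independent copies of a random variable $P\in[0,1]$ with law $F$. Let $L$ be its log-odds, with $\psi(\lambda,\pm\infty)=\pm\lambda$. If an agent of competence $p$ votes with probability $q(p)$, then Theorem~2 of \cite{Karge2} gives
\[
\lim_{N\to\infty}-\tfrac1N\log\PP(S\le0)=\sup_{\lambda\ge0}-\log\EE\big[1-q(P)+q(P)e^{-\psi(\lambda,L)}\big].
\]
Let $I_n^*$ be the best value over common rules that use only the agent's own $n$ outcomes. The best value over all $q$ is $I_\infty^*=\sup_{\lambda\ge0}-\log\EE e^{-\psi_+(\lambda,L)}$.

\begin{theorem}\label{thm:sampled}
(a) Suppose the supremum defining $I_\infty^*$ is attained at $\lambda$, and put $\theta=\sigma(\lambda)$. If $n\theta(1-\theta)\ge16$, then
\[
I_\infty^*-I_n^*\le\frac{29}{n\,\theta(1-\theta)} .
\]
In particular, if $P\le1-\eta$ almost surely and $n\sqrt\eta\ge64$, the gap is at most $116/(n\sqrt\eta)$.

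(b) Suppose $F$ is supported on $[0,b]$, where $1/2<b<1$, and has a density bounded away from zero on $(1/2,b)$. Then there is $c_F>0$ such that $I_\infty^*-I_n^*\ge c_F/n$ for all $n\ge1$.
\end{theorem}

\noindent\textbf{Proof Sketch.}
For (a), the margin argument applies to an exponential tilt of $F$. For (b), no rule can separate competences that differ by a small multiple of $n^{-1/2}$. The full proof is in Appendix~\ref{app:sampled}.

\subsection{Numerical Comparison}

For the pool and gate of Example~\ref{ex:pool}, an agent votes after at least $10$ successes in $19$ trials. The two types do so with probabilities about $0.0875$ and $0.9911$. The resulting exponents per agent are as follows, with $R$ evaluated at $e^\lambda=1.6$.
\begin{center}
\begin{tabular}{cccc}
\toprule
Azuma \cite{Karge1} & Hoeffding \cite{Karge2} & $R/N$ & Oracle $\Phi^*/N$\\
\midrule
$0.0038$ & $0.028$ & $0.058$ & $0.072$\\
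\bottomrule
\end{tabular}
\end{center}
For a horizon this short, one should evaluate $R$ directly. The constants in the oracle comparisons are not optimized, and the one in Theorem~\ref{thm:self} is large.

\section{Summary and Future Work}

A common confidence gate comes within $O(N/n)$ of the exponent of the best sub-jury, for any competences bounded away from one. The reason is that an optimal threshold never has many agents near it. The gate can be chosen from the calibration scores, and \eqref{eq:price} shows that no participation rule improves the order of its worst-case loss.

Three questions remain. The first is the sharp constant in \eqref{eq:price}. The second is whether Lemma~\ref{lem:margin} has an analogue for plurality voting over several alternatives. The third concerns dependence. Our proofs use the independence assumption of \cite{Karge1}, whereas language models tested on the same questions can be expected to make correlated errors.

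\appendix
\section{Appendix}

Write $\kl(p\|p')$ for the Kullback--Leibler divergence between Bernoulli laws. For $p=\sigma(L)$ and $p'=\sigma(L')$, it is the first-order Taylor remainder of $x\mapsto\log(1+e^x)$ at $L$, evaluated at $L'$. The second derivative $v=\sigma(1-\sigma)$ of this function satisfies $|(\log v)'|\le1$. With $x=|L-L'|$, the integral form of the remainder gives
\begin{equation}\label{eq:kl}
p(1-p)(e^{-x}-1+x)\le\kl(p\|p')\le p(1-p)(e^x-1-x).
\end{equation}

\subsection{Proof for Proposition~\ref{prop:oracle}.}\label{app:oracle}

The upper bound is Markov's inequality. For the lower bound we use Darroch's theorem \cite{Darroch}: if a sum of $m$ independent Bernoulli variables has an integer mean, then that mean is a mode. In particular, it has probability at least $1/(m+1)$.

The empty set is trivial, so let $m=|J|\ge1$ and $S_J=\sum_{i\in J}W_i$. Let $\lambda$ attain $\Phi_J$. By Lemma~\ref{lem:psi}(ii), $e^{-\lambda}\ge\sqrt\eta$. Tilting the law by $e^{-\lambda S_J}$ gives independent agents with competences $\tilde p_i=\sigma(L_i-2\lambda)\le1-\eta$, and
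\[
\PP(S_J\le0)=e^{-\Phi_J}\,\tilde\EE\big[e^{\lambda S_J}\one\{S_J\le0\}\big].
\]
By optimality of $\lambda$, we have $\sum_{i\in J}\tilde p_i\le m/2$, with equality if $\lambda>0$. If $\lambda=0$, raising the $\tilde p_i$ within $(0,1-\eta]$ only decreases the right side. We may thus assume equality in both cases.

If $m$ is even, then $\tilde\PP(S_J=0)\ge1/(m+1)$. If $m$ is odd, choose some $\tilde p_i\ge1/2$ and lower it by $1/2$. The new law gives $\{S_J=-1\}$ probability at least $1/(m+1)$, and its density with respect to $\tilde\PP$ is at most $1/\eta$. Hence $\tilde\PP(S_J=-1)\ge\eta/(m+1)$. In both cases the expectation is at least $\eta^2/(N+1)$. \qed

\subsection{Proof for Lemma~\ref{lem:gate}.}\label{app:gate}

Put $p=\sigma(L)$, $d=L-\lambda$ and $x=|d|$. Let $\varepsilon=1-q$ if $d\ge0$, and $\varepsilon=q$ otherwise. In both cases,
\[
e^{\psi_+(\lambda,L)}M(\lambda)=1+\varepsilon\big(e^{|\psi(\lambda,L)|}-1\big).
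\]
The likelihood ratio of $\mathrm{Bin}(n,p)$ to $\mathrm{Bin}(n,\theta)$ at $k$ is $\exp\big(d(k-n\theta)-n\kl(\theta\|p)\big)$. Every score $k$ counted in $\varepsilon$ has $d(k-n\theta)\le rx$. By \eqref{eq:kl},
\[
\varepsilon\le e^{rx-\nu\varphi(x)},\qquad\text{where }\varphi(x)=e^{-x}-1+x\ge\frac{x^2}{2+x}.
\]
The last inequality is a rearrangement of $\tanh(x/2)\le x/2$.

For $x\ge h$, we have $\varphi(x)\ge hx/3$. We also have $\varphi(x)\ge hx-h^2$, because $(1-h)x^2-2hx+2h^2\ge0$ when $h\le1/2$. The definition of $h$ gives $\nu\ge h^{-2}+3r/h$. Therefore $\nu\varphi(x)\ge x/h-1+rx$, and so $\varepsilon\le e^{1-x/h}$. This bound is trivial for $x<h$.

Finally, $e^{|\psi|}-1\le sxe^x\le sxe^{x/(4h)}$. Since $3/(4h)=2/H$ and $xe^{-x/H}\le H/e$,
\[
\varepsilon\big(e^{|\psi|}-1\big)\le e\,sx\,e^{-2x/H}\le sHe^{-x/H}.
\]
This proves the lemma. \qed

\subsection{Proof for Theorem~\ref{thm:self}.}\label{app:self}

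We first bound the error of the estimated log-odds.

\begin{lemma}\label{lem:est}
Let $p=\sigma(L)\ge1/4$, $K\sim\mathrm{Bin}(n,p)$, $\xi=\ell_K-L$ and $h=\sqrt{3/(n(1-p))}$. Then:
(i) $|\EE\xi|\le h^2$;
(ii) $\EE e^{|\xi|/(20h)}\le4$ if $h\le1$;
(iii) $\EE e^{4|\xi|}\le C(1+h^2)^8$.
\end{lemma}

\begin{proof}
Let $X$ be $K$ or $n-K$, and let $m=\EE X$. In both cases $m\ge h^{-2}$. Put $U=\log((X+1)/m)$, so that $\xi$ is the difference of the two versions of $U$.

(i) The standard bound $\EE(n-K+1)^{-1}\le1/((n+1)(1-p))$ gives
\[
\EE e^{\xi}=\frac{1-p}p\,\EE\Big[\frac{n+2}{n-K+1}-1\Big]\le1+\frac1{(n+1)p}\le1+h^2 .
\]
Symmetrically, $\EE e^{-\xi}\le1+h^2$. Now apply Jensen's inequality.

(ii) By Cauchy--Schwarz, it suffices to show that $\EE e^{\sqrt m|U|/10}\le4$ for $m\ge1$. On $\{X\ge m/2\}$ we have $|U|\le2(|X-m|+1)/m$. Since $\EE e^{z(X-m)}\le e^{mz^2}$ for $|z|\le1$, this event contributes at most $2e^{1/5+1/25}<3$. On $\{X<m/2\}$ we have $|U|\le\log(2m)\le\frac54\sqrt m$. This event has probability at most $e^{-m/8}$, so it contributes at most $1$.

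(iii) The $j$th factorial moment of $X$ is at most $m^j$, so $\EE e^{8U}\le C(1+1/m)^8$. Shifting the binomial coefficients gives $\EE\prod_{j=1}^8(X+j)^{-1}\le m^{-8}$. As $X+j\le j(X+1)$, we obtain $\EE e^{-8U}\le8!$. Cauchy--Schwarz finishes the proof.
\end{proof}

Write $\rho_i=\log(1+1/(n(1-p_i)))$, $h_i=\sqrt{3/(n(1-p_i))}$ and $\xi_i=\hat L_i-L_i$. Thus $\rho_i=\log(1+h_i^2/3)$.

\smallskip
\textit{Step 1: A Nearly Optimal Grid Point.}
The values $\sigma(\ell_k)=(k+1)/(n+2)$ are equally spaced. If some point of $\mathcal G$ is at most $\lambda_*$, let $\lambda_0$ be the largest such point. Then $0\le\theta_*-\sigma(\lambda_0)\le1/n$, and so
\[
|\lambda_*-\lambda_0|\le\log\Big(1+\frac2n\Big)+\log\Big(1+\frac1{n(1-\theta_*)}\Big).
\]
Otherwise $n$ is odd, and the same bound holds for $\lambda_0=\min\mathcal G=\log\frac{n+3}{n+1}$. The right side is at most $2\rho_i$ for every agent with $p_i>\theta_*$. By Lemma~\ref{lem:psi}(ii),
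\begin{equation}\label{eq:grid}
\Phi(\lambda_0)\ge\sum_{i:\,L_i>\lambda_*}\psi(\lambda_0,L_i)\ge\Phi^*-2\sum_i\rho_i .
\end{equation}

\textit{Step 2: A Product Bound.}
Fix $\lambda\in\mathcal G$. Given calibration records with $\hat\lambda=\lambda$, the failure probability is at most $\exp\big(-\sum_i\one\{\hat L_i\ge\lambda\}\psi(\lambda,L_i)\big)$. Moreover,
\[
\one\{\hat\lambda=\lambda\}\le\exp\big(2\hat\Phi(\lambda)-2\hat\Phi(\lambda_0)\big),
\]
a standard device in the analysis of empirical risk minimization (see, e.g., \cite{vE}). Multiplying these bounds and using independence gives
\begin{equation}\label{eq:product}
\PP(S\le0,\ \hat\lambda=\lambda)\le e^{\Phi(\lambda)-2\Phi(\lambda_0)}\prod_i\EE e^{Y_i},
\end{equation}
where
\begin{align*}
Y_i={}&-\one\{\hat L_i\ge\lambda\}\psi(\lambda,L_i)-\psi_+(\lambda,L_i)+2\psi_+(\lambda,\hat L_i)\\
&-2\psi_+(\lambda_0,\hat L_i)+2\psi_+(\lambda_0,L_i).
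\end{align*}
Let $B_i$ be the event that exactly one of $L_i$ and $\hat L_i$ is at least $\lambda$. Put $\chi_i=\one\{L_i\ge\lambda\}$ and $\chi_i^0=\one\{L_i\ge\lambda_0\}$. The sign property in Lemma~\ref{lem:psi}(i) gives
\begin{align*}
-\one\{\hat L_i\ge\lambda\}\psi(\lambda,L_i)&=-\chi_i\psi(\lambda,L_i)+\one_{B_i}|\psi(\lambda,L_i)|,\\
\psi_+(\lambda,\hat L_i)&=\chi_i\psi(\lambda,\hat L_i)+\one_{B_i}|\psi(\lambda,\hat L_i)|,\\
\psi_+(\lambda_0,\hat L_i)&\ge\chi_i^0\psi(\lambda_0,\hat L_i).
\end{align*}
Define the deterministic function $f_i=2\chi_i\psi(\lambda,\cdot)-2\chi_i^0\psi(\lambda_0,\cdot)$. It satisfies $|f_i'|\le2$ and $|f_i''|\le1$, and
\begin{equation}\label{eq:Y}
Y_i\le f_i(\hat L_i)-f_i(L_i)+\one_{B_i}\big(|\psi(\lambda,L_i)|+2|\psi(\lambda,\hat L_i)|\big).
\end{equation}
Put $d_i=L_i-\lambda$. On $B_i$, the point $\lambda$ lies between $L_i$ and $\hat L_i$. Hence the last term of \eqref{eq:Y} is at most $2s|\xi_i|\one\{|\xi_i|\ge|d_i|\}$.

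\smallskip
\textit{Step 3: Three Kinds of Agents.}
First suppose $p_i<1/4$. Then $f_i=0$ and $Y_i\le3\lambda\one_{B_i}$, where $\lambda\le\log(n+1)$. The event $B_i$ requires $K_i\ge n/2$, which has probability at most $e^{-n/8}$ by Hoeffding's inequality \cite{Hoeffding}. Thus $\log\EE e^{Y_i}\le(n+1)^3e^{-n/8}\le C/n\le C\rho_i$.

Next suppose $p_i\ge1/4$ and $h_i>1/240$. Then $Y_i\le4|\xi_i|$, and $\rho_i$ is bounded below by a positive absolute constant. Lemma~\ref{lem:est}(iii) gives $\log\EE e^{Y_i}\le C\rho_i$.

We call the remaining agents \emph{regular}. They have $p_i\ge1/4$ and $h_i\le1/240$, so $h_i^2\le C\rho_i$. With $G_i=f_i(\hat L_i)-f_i(L_i)$, inequality \eqref{eq:Y} gives
\[
e^{Y_i}\le e^{G_i}+2s|\xi_i|e^{4|\xi_i|}\one\{|\xi_i|\ge|d_i|\}.
\]
By Taylor's formula, $e^{G_i}\le1+f_i'(L_i)\xi_i+\xi_i^2/2+2\xi_i^2e^{2|\xi_i|}$. Parts (i) and (ii) of Lemma~\ref{lem:est} yield $\EE e^{G_i}\le1+Ch_i^2$. For the second term, put $a=1/(60h_i)\ge4$ and use
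\[
|\xi_i|\le a^{-1}e^{a|\xi_i|},\qquad e^{4|\xi_i|}\le e^{a|\xi_i|},\qquad\one\{|\xi_i|\ge|d_i|\}\le e^{a|\xi_i|-a|d_i|}.
\]
Since $\EE e^{3a|\xi_i|}\le4$, every regular agent satisfies
\begin{equation}\label{eq:regular}
\log\EE e^{Y_i}\le C\rho_i+480\,sh_i\,e^{-|d_i|/(60h_i)} .
\end{equation}

\textit{Step 4: Borderline Agents.}
If $|d_i|>1$, the last term of \eqref{eq:regular} is at most $Ch_i^2\le C\rho_i$. Let $I_0$ be the set of regular agents with $|d_i|\le1$. If it is nonempty, put $\bar h=\max_{i\in I_0}h_i$. Apply Lemma~\ref{lem:margin} to $I=\{j:L_j\ge\lambda-1\}\supseteq I_0$ with $H=960\bar h$:
\[
\sum_{i\in I_0}480\,sh_ie^{-|d_i|/(60h_i)}\le\frac H2\,s\sum_{j\in I}e^{-|d_j|/H}\le|I|H^2+\Delta(\lambda).
\]
For $j\in I$ and $i\in I_0$ we have $L_j\ge L_i-2$, so $1-p_j\le e^2(1-p_i)$. Hence $h_j\ge\bar h/e$. Since $\bar h\le1$, it follows that $H^2\le C\rho_j$ for all $j\in I$. Altogether,
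\[
\sum_i\log\EE e^{Y_i}\le\Delta(\lambda)+C\sum_i\rho_i ,
\]
and this also holds if $I_0$ is empty. Substitute this and \eqref{eq:grid} into \eqref{eq:product}. As $\Phi(\lambda)+\Delta(\lambda)=\Phi^*$, we obtain
\[
\PP(S\le0,\ \hat\lambda=\lambda)\le\exp\Big(-\Phi^*+C\sum_i\rho_i\Big).
\]
Summing over the at most $T$ points of $\mathcal G$ proves the theorem. \qed

\subsection{Proof for Theorem~\ref{thm:lower}.}\label{app:lower}

We use the Bretagnolle--Huber inequality \cite{BH}: for any two laws and any event $E$, we have $\PP_0(E)+\PP_1(E^c)\ge\frac12e^{-\mathrm{KL}(\PP_0\|\PP_1)}$.

\smallskip
\textit{Step 1: Two Electorates.}
Put $\rho=\log(1+1/(n\eta))$, $x=\rho/50$, $u_0=\log\frac{1-\eta}\eta$, $u_1=u_0-x$ and $\bar u=u_0-x/2$. Since $\eta\le1/4$, we have $u_0\ge\log3$ and $\rho\le2u_0$.

Split the agents into halves $A$ and $B$, with log-odds $u$ and $b$ respectively, where $0\le b\le u$. The maxima defining $\Phi_A$ and $\Phi_{A\cup B}$ are attained at $u/2$ and $(u+b)/4$. Hence
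\[
\Phi_A-\Phi_{A\cup B}=\tfrac N2D(u),\qquad D(u)=2\log\cosh\tfrac{u-b}4-\log\cosh\tfrac b2 .
\]
The value $D(\bar u)$ is positive for $b=0$. It is negative for $b=\bar u/2$, because $\cosh2z>\cosh^2z$ for $z\ne0$. Fix $b\in(0,\bar u/2)$ with $D(\bar u)=0$. Electorate $j\in\{0,1\}$ has $u=u_j$. All competences lie in $(1/2,1-\eta]$.

For $u\in[u_1,u_0]$ we have $u-b\ge0.46u_0>1/2$, so $D'(u)\ge\frac12\tanh\frac18\ge0.06$. Therefore $D(u_0)\ge0.03x$ and $D(u_1)\le-0.03x$.

\smallskip
\textit{Step 2: No Sub-Jury Suits Both.}
Put $z=Nx/2$, and let $g_j(J)=\Phi^*-\Phi_J\ge0$ in electorate $j$. By Step~1, $g_0(A\cup B)\ge0.03z$ and $g_1(A)\ge0.03z$. The latter bound also holds for $B$ and $\emptyset$, since $\Phi_\emptyset\le\Phi_B\le\Phi_A$.

Now $\Phi_J$ is a supremum of linear functions of $(|J\cap A|,|J\cap B|)$. Thus $g_0+g_1$ extends to a concave function on the square $[0,N/2]^2$, and its minimum is attained at a corner. It follows that $g_0(J)+g_1(J)\ge0.03z$ for every $J$.

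\smallskip
\textit{Step 3: Testing.}
Let $\PP_j$ be the law of the calibration records and the rule's randomness in electorate $j$. By concavity, $e^x-1=(1+1/(n\eta))^{1/50}-1\le1/(50n\eta)$. Then \eqref{eq:kl} gives
\[
\mathrm{KL}(\PP_0\|\PP_1)\le\tfrac N2n\eta(e^x-1-x)\le\tfrac N2n\eta\,\frac{x(e^x-1)}2\le0.01z .
\]
Let $E$ be the event that the chosen set has $g_0(J)\ge0.015z$. On $E^c$, it has $g_1(J)\ge0.015z$. Hence for some $j$, the probability under $\PP_j$ that $g_j(J)\ge0.015z$ is at least $\frac14e^{-0.01z}$. Conditioning on $J$ and applying Proposition~\ref{prop:oracle}, electorate $j$ fails with probability at least
\[
\frac{\eta^2}{4(N+1)}e^{-\Phi^*+0.005z}.
\]
Finally, $0.005z=N\rho/20000$. \qed

\subsection{Proof for Theorem~\ref{thm:sampled}.}\label{app:sampled}

(a) Let $Q$ be the probability law with density proportional to $e^{-\psi_+(\lambda,L)}$ with respect to $F$. For $0<y\le\lambda$, put $X_\pm=\psi_+(\lambda\pm y,L)-\psi_+(\lambda,L)\in[-y,y]$. Optimality of $\lambda$ and Hoeffding's lemma \cite{Hoeffding} give
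\[
1\le\EE_Qe^{-X_\pm}\le\exp\big(-\EE_QX_\pm+y^2/2\big).
\]
Thus $\EE_Q(X_++X_-)\le y^2$, and \eqref{eq:tent} yields $s\,\EE_Q(y-|L-\lambda|)_+\le2y^2$. This is trivial for $y>\lambda$. Integrating as in Lemma~\ref{lem:margin} gives $s\,\EE_Qe^{-|L-\lambda|/H}\le4H$ for all $H>0$.

Now use the gate $K\ge n\theta$, and apply Lemma~\ref{lem:gate} with $r=0$ and $H=8/(3\sqrt\nu)$. That lemma and \eqref{eq:tent} remain true for $L=\pm\infty$, where the gate never errs and $\psi_+$ is linear in $\lambda$. We obtain
\[
e^{-I_n^*}\le\EE M(\lambda)\le e^{-I_\infty^*}(1+4H^2),
\]
and $4H^2=256/(9\nu)\le29/\nu$. If $P\le1-\eta$, then $\psi_+$ is nonincreasing in $\lambda$ beyond $\frac12\log(1/\eta)$. The supremum is then attained at a point satisfying \eqref{eq:range}.

\smallskip
(b) For $\theta=\sigma(\lambda)\in[1/2,1)$, put $\Gamma(\theta)=2\sinh(\lambda)\,\EE(P-\theta)_+$. Its maximum is $\Gamma^*=1-e^{-I_\infty^*}>0$. The function $\Gamma$ is continuous and vanishes at $1/2$ and on $[b,1)$. Hence $\Gamma\le\Gamma^*/2$ outside some interval $[\theta_1,\theta_2]\subset(1/2,b)$.

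Consider any common rule based on $n$ private outcomes. Put $\varepsilon(p)=1-q(p)$ for $p\ge\theta$, and $\varepsilon(p)=q(p)$ otherwise. Then
\[
1-\EE M(\lambda)=\Gamma(\theta)-2\sinh(\lambda)\,\EE\big[|P-\theta|\,\varepsilon(P)\big].
\]
By \eqref{eq:kl} and Pinsker's inequality, there is $a>0$, depending only on $F$, with the following property. For $\theta\in[\theta_1,\theta_2]$ and $0<w\le a/\sqrt n$, the competences $\theta\pm w$ lie in $(1/2,b)$, and their calibration records are within total variation distance $1/2$. It follows that $\varepsilon(\theta+w)+\varepsilon(\theta-w)\ge1/2$.

If $f_0>0$ is a lower bound on the density, the last expectation is therefore at least $f_0a^2/(4n)$ for these $\theta$. Hence there is $c_F>0$ such that $1-\EE M(\lambda)\le\Gamma^*-c_F/n$ for all $\lambda\ge0$ and all such rules. Consequently,
\[
I_\infty^*-I_n^*\ge e^{-I_n^*}-e^{-I_\infty^*}\ge c_F/n .
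\]
This completes the proof. \qed

\end{document}
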